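\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\LL{\mathcal{L}}
\def\BB{\mathcal{B}}
\def\DD{\mathcal{D}}
\def\ee{\mathcal{E}}
\def\sO{\mathsf{O}}
\def\sA{\mathsf{A}}

\title{Minimax Optimal Schauder Stochastic Mirror Descent\\ in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex risk minimization in $\LL^p$, $1<p<\infty$, when the minimizer lies in the generalized Besov space of a Schauder basis. Bai, Lu and Shi obtained the rate $n^{-\min\{1/2,1/p\}}$ for this problem, up to logarithmic factors. We determine the minimax rate, under weaker assumptions. It is $n^{-\alpha}$, with no logarithmic factor, where $\alpha$ is an explicit function of $p$, the growth and smoothness of the loss, and the integrability of the basis. For $p>2$, the exponent $\alpha$ exceeds $1/p$ throughout their parameter range, except on part of its boundary. It equals $1/2$ for every normalized basis if the loss grows with order at most $p/2$. For smooth losses, it can also exceed the exponent that the theory of heavy-tailed stochastic optimization derives from the moments of the gradient. The rate is attained by a one-pass mirror descent method with closed-form updates, which clips the basis functions at levels selected from the data. The method needs neither the sample size, nor the norm of the minimizer, nor the integrability exponent of the basis. The matching lower bound applies to all estimators.
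\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(X,Y)\in\Omega\times\mathcal Y$ have an unknown distribution $\rho$ with input marginal $\rho_X$, and let $1<p<\infty$. Given a convex loss $\ell$, the problem studied here is
\begin{equation}\label{eq:problem}
f_\rho\in\arg\min_{f\in\LL^p_{\rho_X}(\Omega)}\ee(f),\qquad \ee(f):=\EE_\rho[\ell(f(X),Y)].
\end{equation}
Stochastic approximation \cite{RM} treats such problems in a single pass over independent samples. When $p\ne2$, subgradients and iterates belong to different spaces. Stochastic mirror descent (SMD) \cite{NY} accumulates the subgradients in a dual variable and returns to the primal space through a convex potential $\Phi$:
\[
z_n=z_{n-1}-\eta_n\widehat{\partial\ee}(f_{n-1}),\qquad f_n=\nabla\Phi(z_n).
\]

Bai, Lu and Shi \cite{BLS} run SMD on the span of the first $\lceil n^\theta\rceil$ elements of a Schauder basis $\{\phi_j\}$ with $\|\phi_j\|_{\LL^p}\le1$. Their method, AS-SMD, uses a power of the norm of a generalized Besov space $\BB^s_{p,p}$ as its mirror map. Let $p_1=\max\{p,2\}$, let primes denote conjugate exponents, and let $q$ be the growth order of the loss. Their main theorem assumes that $s>1/(2p')$, $f_\rho\in\BB^s_{p,p}$, $\EE|Y|^p<\infty$, and that
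\begin{equation}\label{eq:BLScond}
\sum_{j\ge1}j^{-2sp_1'}\|\phi_j\|_{\LL^t}^{p_1'}<\infty,\qquad 1\le q\le\min\Big\{p,\frac{p+p_1}2-\frac pt\Big\}
\end{equation}
for some $t\in[p_1,\infty)$. It bounds the expected excess risk of AS-SMD by a multiple of
\begin{equation}\label{eq:BLSrate}
n^{-1/p_1}(\ln(n+1))^{2/p_1'}.
\end{equation}
The exponent comes from the modulus of convexity of $\BB^s_{p,p}$, and no lower bound is given.

Three lines of work suggest that \eqref{eq:BLSrate} can be improved. First, for Lipschitz losses, regular wavelet bases and Besov spaces of bounded functions, a coordinate-wise online method attains the rate $n^{-1/2}$ when the smoothness exceeds half the dimension \cite{LGW}. Second, diagonal rescaling \cite{DHS} is minimax optimal on quadratically convex constraint sets, such as $\ell^p$ balls with $p\ge2$ \cite{LD}. Third, if the norm of the stochastic gradient has a bounded moment of order $k\in(1,2]$, the optimal rate in stochastic convex optimization is $n^{-(1-1/k)}$ \cite{NY,VYBVE}. Recent refinements concern unknown $k$ on bounded domains \cite{Liu25}, fractional moments of the error on unbounded domains \cite{Liu26}, and $\ell^p$ geometries \cite{NSB}. In \eqref{eq:problem}, H\"older's inequality gives each gradient coordinate a moment of order $k$ with $\frac1k=\frac{q-1}p+\frac1t$. These results therefore point to the exponent
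\begin{equation}\label{eq:alpha0}
\alpha_0=\min\Big\{\frac12,\ 1-\frac{q-1}p-\frac1t\Big\}.
\end{equation}
They do not directly deliver it, since the domain is unbounded, the gradient moments grow polynomially with the iterate, and the scales $\|\phi_j\|_{\LL^t}$ depend on the unknown $\rho_X$.

We find the exact exponent, and in general it is neither $1/p_1$ nor $\alpha_0$. Let $\nu\in[1,2]$ be the smoothness exponent of the loss, with $\nu=1$ for a nonsmooth loss. For all $1\le q\le p\le t\le\infty$ with $q<t$, the minimax rate is $n^{-\alpha}$, where
\begin{equation}\label{eq:alpha}
\alpha=b\,\min\left\{1,\ \frac{1-\frac qp+\nu\Delta}{b+(\nu-1)\Delta}\right\},\qquad b=\min\Big\{\frac12,1-\frac{q-1}p\Big\},\qquad \Delta=\frac1p-\frac1t .
\end{equation}
One always has $\alpha\ge\alpha_0$. The inequality is strict exactly when $\nu>1$, $p<t<\infty$ and $\alpha_0<\frac12$. The gain arises because $f_\rho$ minimizes the risk over all of $\LL^p$. Clipping the basis functions therefore costs only an error of order $\nu$ in the perturbation, while it makes the tails of the gradient lighter. Our algorithm balances these two effects using the inputs alone. It also smooths the dual norm at the estimated scale of each coordinate, which removes the influence of the modulus of convexity.

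Several ingredients come from earlier work. The setting and the growing subspaces are those of \cite{BLS}. Analysis through a dual potential and the smoothing of potentials are standard in online learning \cite{CL,ALST}. Mirror maps matched to the growth of the gradient appear in \cite{Lu}, and coordinate-wise gradient clipping in \cite{ZKV}. Clipping of features was used in \cite{FWZ,ZZ} for parametric estimation under curvature conditions. The lower bound uses the two-point method \cite{Tsy} and the idea of individual lower rates \cite{AGK}. To our knowledge, the exponent \eqref{eq:alpha}, its attainment without knowledge of $t$, and the matching lower bound are new.

Section~\ref{sec:prelim} fixes notation and introduces the smoothed potential. Section~\ref{sec:main} presents the assumptions, the algorithm and the two theorems. These are proved in Section~\ref{sec:proofs}, with the help of technical lemmas from Appendix~\ref{sec:app}.

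\section{Preliminaries}\label{sec:prelim}

Let $\{\phi_j\}_{j\ge1}$ be a Schauder basis of $\LL^p=\LL^p_{\rho_X}(\Omega)$ with $\|\phi_j\|_{\LL^p}\le1$, and fix a measurable representative of each $\phi_j$. Throughout, $s>1/(2p')$. As in \cite{BLS},
\[
\BB^s_{p,p}=\Big\{f=\sum_{j\ge1}\beta_j\phi_j\ :\ \|f\|_{\BB^s_{p,p}}:=\Big(\sum_{j\ge1}j^{2sp}|\beta_j|^p\Big)^{1/p}<\infty\Big\}.
\]
If $|h_j|\le|\phi_j|$ pointwise, then H\"older's inequality gives
\begin{equation}\label{eq:embed}
\Big\|\sum_j\beta_jh_j\Big\|_{\LL^p}\le\sum_j|\beta_j|\le C_1\Big(\sum_jj^{2sp}|\beta_j|^p\Big)^{1/p},\qquad C_1:=\Big(\sum_{j\ge1}j^{-2sp'}\Big)^{1/p'}.
\end{equation}
The integrability of the basis is measured by
\[
M_t:=\Big(\sum_{j\ge1}j^{-2sp'}\|\phi_j\|_{\LL^t}^{p'}\Big)^{1/p'},\qquad p\le t\le\infty .
\]
We always have $M_p\le C_1$. Since $p'\ge p_1'$, the first condition in \eqref{eq:BLScond} implies $M_t<\infty$.

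We write $[x]_\tau=\max\{-\tau,\min\{x,\tau\}\}$ for clipping at level $\tau$. Scalar functions act on vectors coordinate-wise. For a probability vector $\pi\in(0,1]^L$, put $\langle x,y\rangle_\pi=\sum_j\pi_jx_jy_j$ and $\|x\|_{k,\pi}=(\sum_j\pi_j|x_j|^k)^{1/k}$. With $\omega(x)=\sqrt{1+x^2}$ and $\epsilon=\frac1{2p}$, define for $z\in\RR^L$
\begin{equation}\label{eq:potential}
U(z)=\|\omega(z)\|_{p',\pi},\qquad \Phi(z)=\frac{U(z)^{1+\epsilon}}{1+\epsilon},\qquad v(z)=U(z)^{1+\epsilon-p'}\omega(z)^{p'-2}z .
\end{equation}
Thus $U$ is a smoothed dual norm with $U(z)\ge\max\{1,\|z\|_{p',\pi}\}$, and $v$ is the gradient of $\Phi$ for the pairing $\langle\cdot,\cdot\rangle_\pi$. The small exponent $\epsilon$ makes $v(z)$ grow slowly, which will offset the growth of the loss. The remainder in the next lemma is quadratic for every $p$.

\begin{lemma}\label{lem:potential}
Let $\bar v(z)=U(z)^{1+\epsilon-p'}\omega(z)^{p'-1}$ and $c_p=p'2^{p'-2}$. Then $|v(z)|\le\bar v(z)$, $\|\bar v(z)\|_{p,\pi}=U(z)^\epsilon$, and
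\[
\Phi(z-\delta)\le\Phi(z)-\langle v(z),\delta\rangle_\pi+c_p\langle\bar v(z),\delta^2\rangle_\pi\qquad\text{for all }\delta\in[-1,1]^L .
\]
\end{lemma}
\begin{proof}
The first two claims follow from $|x|\le\omega(x)$ and $(p'-1)p=p'$. The second derivative of $\omega^{p'}$ is $p'\omega(x)^{p'-4}(1+(p'-1)x^2)\le (p')^2\omega(x)^{p'-1}$. Also, $\omega(x')\le2\omega(x)$ if $|x'-x|\le1$. By Taylor's formula,
\[
U(z-\delta)^{p'}-U(z)^{p'}\le-p'\langle\omega(z)^{p'-2}z,\delta\rangle_\pi+p'c_p\langle\omega(z)^{p'-1},\delta^2\rangle_\pi .
\]
Since $1+\epsilon\le p'$, the potential $\Phi$ is a concave function of $U^{p'}$, with derivative $U^{1+\epsilon-p'}/p'$. Bounding this function by its tangent proves the last claim.
\end{proof}

\section{Main Results}\label{sec:main}

The algorithm is described in Section~\ref{sec:alg}, and the upper and lower bounds are stated in Section~\ref{sec:theory}. The conditions on the loss are the two used in \cite{BLS}.

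\begin{assumption}\label{as:1}
The loss $\ell:\RR\times\mathcal Y\to\RR$, where $\mathcal Y\subset\RR$, is continuous, is convex in its first variable, and has a Borel measurable subgradient $g_\ell(u,y)$ in that variable. For some $q\ge1$ and $C_\ell>0$, it satisfies $0\le\ell(u,y)\le C_\ell(1+|u|+|y|)^q$.
\end{assumption}

\begin{assumption}\label{as:2}
Each $\ell(\cdot,y)$ is differentiable, and for some $1<\nu\le\min\{q,2\}$ and $C_\nu>0$,
\[
|g_\ell(u,y)-g_\ell(u',y)|\le C_\nu|u-u'|^{\nu-1}(1+|u|+|u'|+|y|)^{q-\nu}.
\]
\end{assumption}

Assumption~\ref{as:2} is optional. When it is not imposed, we put $\nu=1$.

\subsection{Clipped Schauder Stochastic Mirror Descent}\label{sec:alg}

Let $q\le p$, let $b$ be as in \eqref{eq:alpha}, and define
\begin{equation}\label{eq:rw}
a=\frac{q-1}p,\qquad \frac1r=1-a-b,\qquad \frac\nu w=1-\frac{q-\nu}p,\qquad J=2\lceil p'\rceil .
\end{equation}
Then $2\le r\le\infty$ and $1\le w\le p$. None of these numbers involves $t$. The optimization error will be governed by the $\LL^r$ norms of the clipped basis functions, and the clipping error by the $\LL^w$ norms of the parts removed.

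The method runs in epochs indexed by $N=1,2,4,\dots$. Epoch $N$ uses the first $L=\lceil N^\theta\rceil$ basis functions and $(J+1)N$ new samples. It has two stages.

\emph{Calibration.} The first $JN$ inputs are dealt in turn to $J$ groups, and $X_{l,i}$ denotes the $i$-th input of group $l$. Put $Z_j=\max\{1,|\phi_j|\}$. For $j\le L$ and $m\in\DD:=\{1,2,4,\dots,N\}$, let
\begin{equation}\label{eq:tau}
\begin{gathered}
\tau_{j,m}=\min_{l\le J}\big\|\big(Z_j(X_{l,1}),\dots,Z_j(X_{l,m})\big)\big\|_{\ell^r},\\
T_m=\Big(\sum_{j\le L}(j^{-2s}\tau_{j,m})^{p'}\Big)^{1/p'},\qquad \pi_{j,m}=\Big(\frac{j^{-2s}\tau_{j,m}}{T_m}\Big)^{p'} .
\end{gathered}
\end{equation}
The $\tau_{j,m}$ are candidate clipping levels. They are nondecreasing in $m$, and $T_m\ge m^{1/r}$. We use
\[
\sO_m=N^{-b}m^{-1/r}T_m\qquad\text{and}\qquad\sA_m=(m^{-1/w}T_m)^\nu
\]
as proxies for the optimization and approximation errors, and select
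\begin{equation}\label{eq:rule}
\hat m=\max\{m\in\DD:\ \sO_m\le\sA_m\}.
\end{equation}
The set is nonempty because $T_1\ge1$. Writing $\tau_j=\tau_{j,\hat m}$ and $\pi_j=\pi_{j,\hat m}$, we define
\begin{equation}\label{eq:F}
\tilde\phi_j=[\phi_j]_{\tau_j},\qquad \chi_j=\frac{\hat m^{1/r}}{\tau_j}\tilde\phi_j,\qquad F(x)=\sum_{j\le L}j^{-2s}\pi_j^{1/p}x_j\tilde\phi_j\quad(x\in\RR^L).
\end{equation}

\emph{Descent.} Denote the remaining samples of the epoch by $(X_i,Y_i)$, $1\le i\le N$. Let $\eta=\eta_0N^{b-1}$ and $z_0=0$. With $v$ from \eqref{eq:potential}, iterate
\begin{equation}\label{eq:update}
f_{i-1}=F(v(z_{i-1})),\qquad \xi_{i,j}=\eta\,g_\ell(f_{i-1}(X_i),Y_i)\,\chi_j(X_i),\qquad z_{i}=z_{i-1}-[\xi_{i}]_1 .
\end{equation}
The epoch returns $\bar f=\frac1N\sum_{i=0}^{N-1}f_i$. The estimator $\hat f_n$ is the output of the last epoch completed within $n$ samples, or $0$ if there is none.

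\begin{algorithm}[ht]
\small
\caption{Clipped Schauder Stochastic Mirror Descent}\label{alg}
\begin{algorithmic}
\State \textbf{set}: $p,s,q,\nu$, $\theta>0$, $\eta_0>0$
\State \textbf{initialize}: $\hat f=0$
\For{$N=1,2,4,\dots$}
\State $L\leftarrow\lceil N^\theta\rceil$
\State Read $JN$ samples and compute $\hat m$, $\tau_j$, $\pi_j$ by \eqref{eq:tau} and \eqref{eq:rule}
\State Read $N$ samples and perform the updates \eqref{eq:update} from $z_0=0$
\State $\hat f\leftarrow\frac1N\sum_{i=0}^{N-1}f_i$
\EndFor
\end{algorithmic}
\end{algorithm}

Suppose that one evaluation of a basis function has unit cost. Calibration stores $JL$ running $\ell^r$ norms and the levels of the latest $m$ that passed the test in \eqref{eq:rule}. Descent stores $z_i$ and a running average of coefficients. Hence $n$ samples require $\mathcal O(n^{1+\theta})$ operations and $\mathcal O(n^\theta)$ memory, as for AS-SMD with the same $\theta$.

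\subsection{Theoretical Analysis}\label{sec:theory}

A \emph{problem} is a pair $(\{\phi_j\},\rho)$ as in Section~\ref{sec:prelim} for which \eqref{eq:problem} has a minimizer $f_\rho$. For a given loss, let $\mathcal P_t(R)$ be the class of problems with
\[
\|f_\rho\|_{\BB^s_{p,p}}\le R,\qquad(\EE|Y|^p)^{1/p}\le R,\qquad M_t\le R .
\]
The samples are independent with distribution $\rho$.

\begin{theorem}\label{thm:upper}
Let $1<p<\infty$ and $s>1/(2p')$. Let Assumption~\ref{as:1} hold with $1\le q\le p$, and let Assumption~\ref{as:2} hold if $\nu>1$. Let $p\le t\le\infty$ with $t>q$, and define $\alpha$ by \eqref{eq:alpha}. Run Algorithm~\ref{alg} with any $\eta_0>0$ and $\theta\ge\frac{\alpha}{\nu(2s-1/p')}$. Then, for every problem in $\mathcal P_t(R)$ and every $n\ge1$,
\[
\EE\big[\ee(\hat f_n)-\ee(f_\rho)\big]\le Cn^{-\alpha},
\]
where $C$ depends only on $p,q,\nu,s,t,R,C_\ell,C_\nu$ and $\eta_0$.
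\end{theorem}

Since $\alpha\le b$, the choice $\theta=\frac b{\nu(2s-1/p')}$ gives one algorithm that attains this bound for all $t$ and $R$ simultaneously. The next theorem shows that no method does better.

\begin{theorem}\label{thm:lower}
Let $p,s,q,t$ be as in Theorem~\ref{thm:upper}, and let $1\le\nu\le\min\{q,2\}$. There exist $R=R(p,s,t)$ and a loss satisfying Assumption~\ref{as:1}, and Assumption~\ref{as:2} if $\nu>1$, with the following property. Let $\{\check f_n\}$ be any sequence of $\LL^p$-valued estimators, possibly randomized, that may depend on the basis and on $\rho_X$.
\begin{enumerate}
\item[(i)] For each $n\ge1$, some problem in $\mathcal P_t(R)$ has $\EE[\ee(\check f_n)-\ee(f_\rho)]\ge n^{-\alpha}/100$.
\item[(ii)] If $t<\infty$ and $0<c_n\to0$, then some fixed problem in $\mathcal P_t(R)$ has
\[
\limsup_{n\to\infty}\frac{\EE[\ee(\check f_n)-\ee(f_\rho)]}{c_nn^{-\alpha}}=\infty .
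\]
\end{enumerate}
In these problems $\rho_X$ is uniform on $[0,1)$, and the series in \eqref{eq:BLScond} converges.
\end{theorem}

We now compare Theorem~\ref{thm:upper} with \eqref{eq:BLSrate}. The restriction on $q$ in \eqref{eq:BLScond} amounts to $q\le p$ and $\alpha_0\ge1/p_1$. Thus Theorem~\ref{thm:upper} applies whenever \cite[Theorem~1]{BLS} does, and it always removes the logarithm. If $p>2$, then under \eqref{eq:BLScond} we have $\alpha>1/p$, unless $q=p-p/t$ and $(\nu-1)\Delta=0$. If $p<2$, the basis condition is weakened from $\ell^2$ to $\ell^{p'}$ summability.

Theorem~\ref{thm:upper} also covers the growth orders $q\le p$ excluded by \eqref{eq:BLScond}, apart from the corner $q=p=t$. In particular, the choice $t=p$ needs no additional condition on the basis and gives $\alpha=\min\{\frac12,1-\frac qp\}$ for all $q<p$. Table~\ref{tab} lists some values.

\begin{table}[ht]
\centering
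\begin{tabular}{|c|c|c|c|}
\hline
$(p,q,t)$ & \cite[Theorem 1]{BLS} & gradient-moment exponent $\alpha_0$ & minimax exponent $\alpha$\\ \hline
$(4,3,\infty)$ & $1/4$ & $1/2$ & $1/2$\\
$(5/2,2,5)$ & $2/5$ & $2/5$ & $3/7$\\
$(6,5,12)$ & $1/6$ & $1/4$ & $4/15$\\
$(2,2,4)$ & not covered & $1/4$ & $1/3$\\ \hline
\end{tabular}
\caption{Exponents for $\nu=2$. The first row corresponds to Example 4 of \cite{BLS} with the Fourier basis.}\label{tab}
\end{table}

The loss in Theorem~\ref{thm:lower} is constructed for the purpose. When $\frac1p+\frac1t>\frac12$, however, the lower bound also holds for least squares (Remark~\ref{rem:ls}). The minimax exponent of least squares in that range is therefore $(1-\frac2t)/(1+\frac2p-\frac2t)$.

\begin{remark}\label{rem:assmd}
For $p\ge2$, no analysis of AS-SMD with its prescribed steps $\eta_i\asymp i^{-1/p'}(\ln(i+1))^{-2/p'}$ can improve \eqref{eq:BLSrate} uniformly over the class. Define the convex function
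\begin{equation}\label{eq:psi}
\psi(x)=\int_x^\infty\min\{1,(2-y)_+\}\,dy,\qquad\text{so that }\psi(x)=\tfrac32-x\text{ for }x\le1 .
\end{equation}
Take $\ell(u,y)=y\psi(u)$ with $\mathcal Y=[0,1]$, a uniform input on $[0,1)$, and the Haar basis normalized in $\LL^\infty$. Let $Y\equiv y_n:=\min\{1,(\sum_{i\le n}\eta_i)^{-1}\}$. Then $f_\rho=2$ has zero risk. Step $i$ of AS-SMD changes $|\beta_1|^{p-1}\operatorname{sign}(\beta_1)$ by at most $\eta_iy_n$, where $\beta_1$ is the mean of the iterate. So any average of the first $n$ iterates has mean at most $1$. By Jensen's inequality its risk is at least $y_n/2$, which has the order \eqref{eq:BLSrate}.
\end{remark}

Theorem~\ref{thm:upper} also yields rates in the misspecified case, where $f_\rho$ is less regular than the index $s$ at which the basis condition holds.

\begin{corollary}\label{cor}
Let $p,s,q,\nu,t$ and the loss be as in Theorem~\ref{thm:upper}, with $M_t<\infty$ and $\EE|Y|^p<\infty$. Suppose only that $f_\rho\in\BB^{s_0}_{p,p}$ for some $s_0\in(\frac1{2p'},s)$, and let $0<\lambda<\lambda_0:=\frac{2s_0p'-1}{2sp'-1}$. Run Algorithm~\ref{alg} with $s_0$ in place of $s$ and $\theta=\frac b{\nu(2s_0-1/p')}$. Its expected excess risk is $\mathcal O(n^{-\alpha_\lambda})$, where $\alpha_\lambda$ is given by \eqref{eq:alpha} with $\lambda\Delta$ in place of $\Delta$.
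\end{corollary}
\begin{proof}
Let $1/t_\lambda=1/p-\lambda\Delta$. Then $t_\lambda>q$, and $\|\phi_j\|_{\LL^{t_\lambda}}\le\|\phi_j\|_{\LL^t}^\lambda$ by interpolation. H\"older's inequality gives
\[
\sum_jj^{-2s_0p'}\|\phi_j\|_{\LL^{t_\lambda}}^{p'}\le M_t^{\lambda p'}\Big(\sum_jj^{-2p'(s_0-\lambda s)/(1-\lambda)}\Big)^{1-\lambda},
\]
which is finite since $\lambda<\lambda_0$. Apply Theorem~\ref{thm:upper} with $(s_0,t_\lambda)$.
\end{proof}

Under \eqref{eq:BLScond} we have $\alpha_\lambda\ge\min\{b,1-\frac qp+\lambda\Delta\}\ge\lambda/p_1$. The exponents in \cite[Lemma~3.1]{BLS} are strictly below $\frac1{p_1}\cdot\frac{\nu\lambda_0}{p_1(1-\lambda_0)+\nu\lambda_0}\le\lambda_0/p_1$. Hence each of them is exceeded when $\lambda$ is close to $\lambda_0$. We do not claim that Corollary~\ref{cor} is optimal.

\section{Proofs}\label{sec:proofs}

We write $\lesssim$ for an inequality up to a constant that depends only on the parameters listed in Theorem~\ref{thm:upper}. For a random variable $S$, let $\|S\|_{(k)}=(\EE|S|^k)^{1/k}$. Put
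\[
\gamma=1-\frac qp+\nu\Delta>0,\qquad d=\Big(\frac1t-\frac1r\Big)_+ .
\]
The definitions \eqref{eq:alpha} and \eqref{eq:rw} give
\begin{equation}\label{eq:ident}
\frac\gamma\nu=\frac1w-\frac1t,\qquad \frac\nu w-\frac1r=b+\frac{\nu-1}p,\qquad \gamma+\frac1t-\frac1r=b+(\nu-1)\Delta,\qquad \alpha=\frac{b\gamma}{\gamma+d}.
\end{equation}

Fix an epoch $N$, and let $\mathcal G$ be the $\sigma$-algebra of its calibration inputs. Let $\Lambda(x)=\min\{x^r,1\}$ if $r<\infty$, and $\Lambda(x)=\mathbf 1_{\{x>1\}}$ if $r=\infty$. The $\mathcal G$-measurable variable
\[
V_{j,m}=m\int\Lambda\big(Z_j(x)/\tau_{j,m}\big)\,d\rho_X(x)
\]
records how much the calibration has underestimated $\phi_j$. With $\kappa=1/(1-b)\in(1,2]$, its definition and the inequality $\kappa\le r$ imply
\begin{equation}\label{eq:V}
\rho_X(|\phi_j|>\tau_{j,m})\le\frac{V_{j,m}}m,\qquad \|\chi_j\|_{\LL^r}^\kappa\le1+V_{j,\hat m}.
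\end{equation}
With the convention $V_{j,1/2}=0$, define $W_{j,m}=1+V_{j,m}+V_{j,m/2}$ and
\[
Q_m=\Big(\sum_{j\le L}\pi_{j,m}W_{j,m}^{p'}\Big)^{1/p'}\ge1,\qquad B_m=\Big(\sum_{j\le L}j^{-2sp'}\big\|\phi_j-[\phi_j]_{\tau_{j,m}}\big\|_{\LL^w}^{p'}\Big)^{1/p'}.
\]
Finally, write $f_\rho=\sum_j\beta_j^\rho\phi_j$ and $f^\circ=\sum_{j\le L}\beta_j^\rho\tilde\phi_j$. The first lemma controls the descent stage for every outcome of the calibration.

\begin{lemma}\label{lem:descent}
Under the assumptions of Theorem~\ref{thm:upper},
\[
\EE\big[\ee(\bar f)-\ee(f_\rho)\mid\mathcal G\big]\lesssim\ee(f^\circ)-\ee(f_\rho)+\sO_{\hat m}Q_{\hat m}^{2p+1}.
\]
\end{lemma}
\begin{proof}
All expectations in this proof are conditional on $\mathcal G$. Abbreviate $Q=Q_{\hat m}$, $\hat M=\hat m^{-1/r}T_{\hat m}$, $U_i=U(z_i)$, $v_i=v(z_i)$ and $\bar v_i=\bar v(z_i)$. The last three are bounded, because $|z_{i,j}|\le i$. From \eqref{eq:tau}, \eqref{eq:F} and \eqref{eq:embed},
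\begin{equation}\label{eq:Fprop}
F(x)=\hat M\sum_{j\le L}\pi_jx_j\chi_j,\qquad\|F(x)\|_{\LL^p}\le C_1\|x\|_{p,\pi}.
\end{equation}
The vector $v^\circ_j=j^{2s}\pi_j^{-1/p}\beta_j^\rho$ satisfies $F(v^\circ)=f^\circ$ and $\|v^\circ\|_{p,\pi}\le R$.

Let $D_i=\Phi(z_i)-\langle v^\circ,z_i\rangle_\pi$. Lemma~\ref{lem:potential} with $\delta=[\xi_i]_1$ gives
\[
\langle v_{i-1}-v^\circ,[\xi_i]_1\rangle_\pi\le D_{i-1}-D_i+c_p\langle\bar v_{i-1},[\xi_i]_1^2\rangle_\pi .
\]
For real $x$, both $[x]_1^2$ and $|x-[x]_1|$ are at most $|x|^\kappa$. Therefore
\begin{equation}\label{eq:onestep}
\langle v_{i-1}-v^\circ,\xi_i\rangle_\pi\le D_{i-1}-D_i+(1+c_p)\big\langle\bar v_{i-1}+|v^\circ|,|\xi_i|^\kappa\big\rangle_\pi .
\end{equation}

Let $\EE_{i-1}$ denote expectation given $\mathcal G$ and the first $i-1$ descent samples. Put $g_i=g_\ell(f_{i-1}(X_i),Y_i)$ and $\tilde\eta=\eta/\hat M$. By \eqref{eq:Fprop}, the left side of \eqref{eq:onestep} equals $\tilde\eta g_i\,(f_{i-1}-f^\circ)(X_i)$. By convexity of the loss, its $\EE_{i-1}$-expectation is at least $\tilde\eta(\ee(f_{i-1})-\ee(f^\circ))$.

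For the right side, \eqref{eq:Fprop} and Lemma~\ref{lem:potential} give $\|f_{i-1}\|_{\LL^p}\le C_1U_{i-1}^\epsilon$. By Lemma~\ref{lem:loss}(i), the conditional $\LL^{1/a}$ norm of $g_i$ is at most
\[
2^qC_\ell(1+C_1U_{i-1}^\epsilon+R)^{q-1}\lesssim U_{i-1}^{\epsilon(q-1)},
\]
where $1/a=\infty$ if $q=1$. We have $1/\kappa=a+1/r$ and $\eta^\kappa=\eta_0^\kappa/N$. H\"older's inequality and \eqref{eq:V} thus yield
\[
\EE_{i-1}|\xi_{i,j}|^\kappa\lesssim N^{-1}U_{i-1}^{2\epsilon(q-1)}W_{j,\hat m}.
\]
Applying H\"older's inequality in $j$, and using $\epsilon(2q-1)\le1\le U_{i-1}$, we obtain
\[
\EE_{i-1}\big\langle\bar v_{i-1}+|v^\circ|,|\xi_i|^\kappa\big\rangle_\pi\lesssim N^{-1}(U_{i-1}^\epsilon+R)\,U_{i-1}^{2\epsilon(q-1)}Q\lesssim N^{-1}QU_{i-1}.
\]

Now put $A=\ee(f^\circ)-\ee(f_\rho)$, $e_i=\EE\,\ee(f_i)-\ee(f_\rho)$, $u_i=\EE U_i$ and $u_*=\max_{0\le i\le N}u_i\ge1$. Since $f_\rho$ minimizes the risk over $\LL^p$, both $A$ and $e_i$ are nonnegative. Moreover $D_0\le1$, and Jensen's inequality gives $\EE D_k\ge u_k^{1+\epsilon}/(1+\epsilon)-Ru_k$. Summing the expectation of \eqref{eq:onestep} over $i\le k$, we find a constant $C_2$ such that
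\[
\tilde\eta\sum_{i<k}e_i+\frac{u_k^{1+\epsilon}}{1+\epsilon}\le\tilde\eta NA+C_2Qu_*,\qquad0\le k\le N .
\]
Add this inequality for $k=N$ to the one for an index $k$ with $u_k=u_*$. Young's inequality then gives
\[
\tilde\eta\sum_{i<N}e_i\le2\tilde\eta NA+2C_2Qu_*-\frac{u_*^{1+\epsilon}}{1+\epsilon}\le2\tilde\eta NA+(2C_2Q)^{1+1/\epsilon}.
\]
Here $1+1/\epsilon=2p+1$ and $(\tilde\eta N)^{-1}=\sO_{\hat m}/\eta_0$. Divide by $\tilde\eta N$ and use the convexity of $\ee$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first estimate the calibration quantities at a fixed level $m$.

\begin{lemma}\label{lem:calib}
Let $m\in\DD$. Then
\begin{enumerate}
\item[(i)] $\|T_mQ_m^{2p+1}\|_{(2)}\lesssim m^{1/r+d}$;
\item[(ii)] $\|B_m\|_{(2)}\lesssim m^{-\gamma/\nu}$;
\item[(iii)] $B_m\le B_{m/2}\le B_m+2\sA_m^{1/\nu}Q_m$ if $m\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $J/2\ge\max\{2,p'\}$, Minkowski's inequality shows that any random variables $S_j\ge0$ satisfy
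\begin{equation}\label{eq:mink}
\Big\|\Big(\sum_jS_j^{p'}\Big)^{1/p'}\Big\|_{(2)}\le\Big(\sum_j\|S_j\|_{(J/2)}^{p'}\Big)^{1/p'}.
\end{equation}
By Lemma~\ref{lem:levels}(i), each moment of $W_{j,m}$ is bounded uniformly in $j$ and $m$.

(i) Jensen's inequality for the weights $\pi_{j,m}$ gives
\[
T_mQ_m^{2p+1}\le\Big(\sum_{j\le L}\big(j^{-2s}\tau_{j,m}W_{j,m}^{2p+1}\big)^{p'}\Big)^{1/p'}.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:levels}(ii),
\[
\|\tau_{j,m}W_{j,m}^{2p+1}\|_{(J/2)}\lesssim\|\tau_{j,m}\|_{(J)}\le m^{1/r+d}(1+\|\phi_j\|_{\LL^t}).
\]
Hence \eqref{eq:mink} bounds the norm in (i) by a multiple of $m^{1/r+d}(C_1+M_t)$.

(ii) Recall that $\frac1w-\frac1t=\frac\gamma\nu\in(0,1]$. By H\"older's inequality and \eqref{eq:V},
\[
\big\|\phi_j-[\phi_j]_{\tau_{j,m}}\big\|_{\LL^w}\le\|\phi_j\|_{\LL^t}\,\rho_X(|\phi_j|>\tau_{j,m})^{\gamma/\nu}\le\|\phi_j\|_{\LL^t}\,m^{-\gamma/\nu}W_{j,m}.
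\]
Now apply \eqref{eq:mink}.

(iii) The first inequality holds because the levels are nondecreasing in $m$. The function $[\phi_j]_{\tau_{j,m}}-[\phi_j]_{\tau_{j,m/2}}$ has modulus at most $\tau_{j,m}$ and vanishes where $|\phi_j|\le\tau_{j,m/2}$. By \eqref{eq:V}, its $\LL^w$ norm is at most $2m^{-1/w}\tau_{j,m}W_{j,m}$. The triangle inequality gives $B_{m/2}\le B_m+2m^{-1/w}T_mQ_m$.
\end{proof}

By \eqref{eq:embed}, both $f^\circ$ and $f_\rho$ have $\LL^p$ norm at most $C_1R$. Since $w\le p$, H\"older's inequality gives
\[
\|f^\circ-f_\rho\|_{\LL^w}\le RB_{\hat m}+R\Big(\sum_{j>L}j^{-2sp'}\Big)^{1/p'}\lesssim B_{\hat m}+L^{-(2s-1/p')}.
\]
Combining this with Lemma~\ref{lem:loss}(ii), Lemma~\ref{lem:descent} and the condition on $\theta$, we obtain
\begin{equation}\label{eq:split}
\EE[\ee(\bar f)-\ee(f_\rho)]\lesssim N^{-\alpha}+\EE B_{\hat m}^\nu+\EE\big[\sO_{\hat m}Q_{\hat m}^{2p+1}\big].
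\end{equation}

It remains to handle the random level $\hat m$. If $t>\max\{p,r\}$, replace $t$ by $\max\{p,r\}$. This does not alter the algorithm or increase $M_t$. By \eqref{eq:ident}, it keeps $d=0$, $\gamma>0$ and $\alpha=b$. We may therefore assume that $t\le r$ or $t=p$.

Let $m_*$ be the largest $m\in\DD$ with $m^{b+(\nu-1)\Delta}\le N^b$. By \eqref{eq:ident},
\begin{equation}\label{eq:balance}
m_*^{-\gamma}\lesssim N^{-\alpha},\qquad N^{-b}m_*^d\le N^{-\alpha}.
\end{equation}
Again by \eqref{eq:ident}, the test $\sO_m\le\sA_m$ is equivalent to $(m/N)^b\le(m^{-1/p}T_m)^{\nu-1}$. If $d=0$, then $T_m\ge m^{1/r}\ge m^{1/t}$, so $m_*$ passes the test and $\hat m\ge m_*$ surely. Accordingly, set
\[
\mathcal I=\{m_*\}\quad\text{if }d=0,\qquad\mathcal I=\{m\in\DD:m\le m_*\}\quad\text{if }d>0.
\]
In both cases, either $\hat m\in\mathcal I$ or $\hat m>m_*$. Also, for each fixed $c>0$ we have $\sum_{m\in\mathcal I}m^{cd}\lesssim m_*^{cd}$, since the sum is geometric or has one term.

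Lemma~\ref{lem:calib}(i) gives
\begin{equation}\label{eq:Om}
\EE[\sO_mQ_m^{2p+1}]\lesssim N^{-b}m^d\qquad(m\in\DD).
\end{equation}
If some $m\in\DD$ exceeds $m_*$, then $\Delta>0$, so $t\le r$ and $1/r+d=1/t$. For such $m$, the same lemma and $1\le\nu\le2$ give
\[
\EE[\sA_mQ_m^{2p+1}]\le m^{-\nu/w}\|T_mQ_m^{2p+1}\|_{(2)}^\nu\lesssim m^{-\gamma}.
\]
Since $\sO_{\hat m}\le\sA_{\hat m}$, it follows from \eqref{eq:balance} that
\[
\EE\big[\sO_{\hat m}Q_{\hat m}^{2p+1}\big]\le\sum_{m\in\mathcal I}\EE[\sO_mQ_m^{2p+1}]+\sum_{m\in\DD,\ m>m_*}\EE[\sA_mQ_m^{2p+1}]\lesssim N^{-b}m_*^d+m_*^{-\gamma}\lesssim N^{-\alpha}.
\]

Next, $\sA_m<\sO_m$ for every $m\in\DD$ with $m>\hat m$. Iterating Lemma~\ref{lem:calib}(iii) therefore gives
\[
B_{\hat m}\le B_{m_*}+2\sum_{m\in\DD,\ \hat m<m\le m_*}\sA_m^{1/\nu}Q_m\le B_{m_*}+2\sum_{m\in\mathcal I}\sO_m^{1/\nu}Q_m ,
\]
where the first sum is empty if $\hat m\ge m_*$. Since $Q_m^\nu\le Q_m^{2p+1}$, Lemma~\ref{lem:calib}(ii), \eqref{eq:Om} and \eqref{eq:balance} yield
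\[
\|B_{\hat m}\|_{(\nu)}\lesssim m_*^{-\gamma/\nu}+\sum_{m\in\mathcal I}(N^{-b}m^d)^{1/\nu}\lesssim N^{-\alpha/\nu}.
\]
Thus the right side of \eqref{eq:split} is $\lesssim N^{-\alpha}$.

If $n\ge J+1$, the last completed epoch satisfies $N>n/(4J+4)$, and the theorem follows. If $n\le J$, then $\hat f_n=0$ and $\ee(0)\le C_\ell(1+R)^q$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The loss.} Let $\mathcal Y=\{y:|y|\ge1\}$. With $\psi$ from \eqref{eq:psi}, define
\[
\ell(u,y)=|y|^q\psi(u/y)+8|y|^{q-\nu}\big(|u|-\tfrac12|y|^{p/t}\big)_+^\nu .
\]
Since $0\le\psi(x)\le\frac32+|x|$, Assumption~\ref{as:1} holds with $C_\ell=11$ and $g_\ell$ the right derivative. Suppose that $\nu>1$. Then $|\psi'(x)-\psi'(x')|\le\min\{1,|x-x'|\}\le|x-x'|^{\nu-1}$. For $c\ge0$, the function $\operatorname{sign}(u)(|u|-c)_+^{\nu-1}$ is $(\nu-1)$-H\"older with constant $2$. Hence Assumption~\ref{as:2} holds with $C_\nu=33$.

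\emph{Two response laws.} Fix $n\ge1$ and put
\[
\mu=\begin{cases}1,&d=0,\\ n^{-b/(\gamma+d)},&d>0,\end{cases}\qquad
\zeta=\begin{cases}\mu,&a\le\frac12,\\ 1/n,&a>\frac12,\end{cases}\qquad
\delta=\frac1{2\sqrt{n\zeta}},\qquad h=\mu^{-1/t}.
\]
By \eqref{eq:ident}, we have $1/n\le\zeta\le\mu\le1$, $\delta\le\frac12$ and $\mu^\gamma\ge n^{-\alpha}$. For $\sigma\in\{-1,1\}$, define a law $P_{n,\sigma}$ of $Y$ as a mixture of two components:
\begin{itemize}
\item with probability $1-\frac\zeta{2\mu}$, let $Y=\pm\mu^{-1/p}$ with equally likely signs;
\item with probability $\frac\zeta{2\mu}$, let $Y=\pm\zeta^{-1/p}$ with probabilities $(1\pm\sigma\delta)/2$.
\end{itemize}
The $p$-th absolute moment of $P_{n,\sigma}$ is at most $3/(2\mu)$. By convexity of the Kullback--Leibler divergence,
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_{n,\sigma}\,\|\,P_{n,-\sigma})\le\frac\zeta{2\mu}\,\delta\ln\frac{1+\delta}{1-\delta}\le\frac{2\zeta\delta^2}\mu=\frac1{2n\mu}.
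\end{equation}

Let $K_\sigma(u)=\int\ell(u,y)\,dP_{n,\sigma}(y)$. Since $|Y|\ge h$, only the linear part of $\psi$ is used when $|u|\le h$. For such $u$,
\[
K_\sigma(u)=K_\sigma(0)-\sigma Gu+\Gamma(u),\qquad G=\frac{\zeta^{1-a}\delta}{2\mu},
\]
where $\Gamma\ge0$ is the mean of the second term of $\ell$. The function $\Gamma$ vanishes on $[-h/2,h/2]$.

In both cases of the definition of $\zeta$, we have $\zeta^{1/2-a}n^{-1/2}=n^{-b}\mu^{1/r}$. Consequently,
\begin{equation}\label{eq:gap}
\mu Gh=\tfrac14n^{-b}\mu^{1/r-1/t}=\tfrac14n^{-\alpha}.
\end{equation}
The first mixture component has weight at least $\frac12$, so
\[
\Gamma(\pm h)\ge4\mu^{-(q-\nu)/p}(h/2)^\nu\ge\mu^{\gamma-1}\ge4Gh .
\]
Thus $K_\sigma(\pm h)>K_\sigma(0)$, and the convex function $K_\sigma$ has a global minimizer $u_{n,\sigma}\in[-h,h]$. Moreover, $K_\sigma(\sigma h/2)=K_\sigma(0)-Gh/2$. Convexity also gives $K_\sigma(u)\ge K_\sigma(0)$ whenever $\sigma u\le0$. By \eqref{eq:gap},
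\begin{equation}\label{eq:wrong}
K_\sigma(u)-\min K_\sigma\ge\frac{n^{-\alpha}}{8\mu}\qquad\text{if }\sigma u\le0 .
\end{equation}

\emph{The problems.} For (i), let $\mathcal K=\{1\}$ and $n_1=n$. For (ii), let $\mathcal K=\{1,2,\dots\}$ and choose $n_1<n_2<\cdots$ with $c_{n_k}\le4^{-k}$. Write $\mu_k$ for the value of $\mu$ at $n_k$. Partition $[0,1)$ into consecutive intervals $I_k$, $k\in\mathcal K$, of length $2^{-k-1}\mu_k$, and a remaining interval $I_0$.

For $\sigma\in\{-1,1\}^{\mathcal K}$, define $\rho_\sigma$ as follows. The input $X$ is uniform. Given $X=x\in I_k$ with $k\in\mathcal K$, the response has law $P_{n_k,\sigma_k}$. Given $X=x\in I_0$, it is $\pm1$ with equal probabilities, so that $0$ minimizes the conditional risk by symmetry. Then $\EE|Y|^p\le2$, and $f_{\rho_\sigma}=\sum_{k\in\mathcal K}u_{n_k,\sigma_k}\mathbf 1_{I_k}$ minimizes the conditional risk at every point.

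For $1<p<\infty$, the Haar system of an interval, including the constant function, is an unconditional basis of $\LL^p$ of that interval \cite[Section~6.1]{AK}. By rescaling, its unconditional constant depends only on $p$. The space $\LL^p[0,1)$ is the $\ell^p$-sum of the spaces $\LL^p(I_k)$. So the union of their Haar systems is an unconditional basis, and hence a Schauder basis in any order.

Order this basis so that $\phi_{2k}$ is a multiple of $\mathbf 1_{I_k}$ for $k\in\mathcal K$, and scale it so that $\|\phi_j\|_{\LL^t}=1/j$. Then $\|\phi_j\|_{\LL^p}\le1$, $M_t\le C_1$, and the series in \eqref{eq:BLScond} converges. The nonzero coefficients of $f_{\rho_\sigma}$ satisfy
\[
|\beta_{2k}|\le2k\,|I_k|^{1/t}\mu_k^{-1/t}=2k\,2^{-(k+1)/t}.
\]
In case (i) there is only one of them, and in case (ii) they decay geometrically. Thus all these problems lie in $\mathcal P_t(R)$ for some $R=R(p,s,t)$. Neither the basis nor $\rho_X$ depends on $\sigma$.

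\emph{Testing.} Let $\bar u_k$ be the mean of $\check f_{n_k}$ over $I_k$, and let $E_k(\sigma)=\PP_{\rho_\sigma}(\sigma_k\bar u_k\le0)$. The conditional excess risk is nonnegative at every point. Jensen's inequality on $I_k$ and \eqref{eq:wrong} therefore give
\begin{equation}\label{eq:test}
\EE_{\rho_\sigma}\big[\ee(\check f_{n_k})-\ee(f_{\rho_\sigma})\big]\ge2^{-k-4}n_k^{-\alpha}E_k(\sigma).
\end{equation}
Suppose that two sign sequences differ only at $k$. By \eqref{eq:KL}, the corresponding laws of $n_k$ samples have divergence at most $2^{-k-2}\le\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$. So the two values of $E_k$ sum to at least $\frac34$. Under independent uniform signs, the mean of $E_k(\sigma)$ is therefore at least $\frac38$.

For $k=1$, \eqref{eq:test} now proves (i), because $\frac38\cdot2^{-5}>\frac1{100}$. For (ii), the reverse Fatou lemma applied to $0\le E_k\le1$ provides a $\sigma$ with $\limsup_kE_k(\sigma)\ge\frac38$. For this $\sigma$, the ratio in (ii) at $n=n_k$ is at least $2^{k-4}E_k(\sigma)$, which is unbounded. \qed

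\begin{remark}\label{rem:ls}
Let $q=\nu=2$ and $\frac1p+\frac1t>\frac12$. Then $d>0$ and $\mu h^2=\mu^\gamma=n^{-\alpha}$. The mean of $P_{n,\sigma}$ is $\sigma G$, which equals $\sigma h/4$ by \eqref{eq:gap}. For the loss $(u-y)^2$, the conditional minimizer therefore lies in $[-h,h]$, and a wrong sign costs at least $h^2/16=n^{-\alpha}/(16\mu)$. The rest of the proof is unchanged. Hence Theorem~\ref{thm:lower} holds for least squares in this range, with $200$ in place of $100$.
\end{remark}

\section{Conclusions}

We have determined the minimax excess risk for convex losses of polynomial growth over generalized Besov balls in $\LL^p$, $1<p<\infty$. The rate is set by the moments of the response and of the basis, together with the growth and smoothness of the loss. The modulus of convexity of the Besov space does not limit it. A one-pass method attains the rate without logarithmic loss and adapts to the integrability of the basis.

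Optimality is meant in the worst case over the losses and bases allowed by the assumptions. A particular basis, or a loss with curvature, may admit faster rates. Our estimator is a combination of clipped basis functions, and we have not studied estimators confined to the span of the original ones. The endpoint $p=1$ and bounds that hold with high probability are also left open.

\appendix
\section{Appendix}\label{sec:app}

Part (i) of the first lemma is from \cite{BLS}. Part (ii) sharpens an estimate of that paper by using the $\LL^w$ norm in place of the $\LL^p$ norm, which is needed to reach the exponent \eqref{eq:alpha}.

\begin{lemma}\label{lem:loss}
Under the assumptions of Theorem~\ref{thm:upper}, the following hold.
\begin{enumerate}
\item[(i)] $|g_\ell(u,y)|\le2^qC_\ell(1+|u|+|y|)^{q-1}$ for all $u\in\RR$ and $y\in\mathcal Y$.
\item[(ii)] $\ee(f)-\ee(f_\rho)\lesssim\|f-f_\rho\|_{\LL^w}^\nu$ whenever $\|f\|_{\LL^p}\le C_1R$.
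\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $c=1+|u|+|y|$. The subgradient inequality and $\ell\ge0$ give
\[
c|g_\ell(u,y)|\le\max_\pm\ell(u\pm c,y)\le C_\ell(2c)^q.
\]

(ii) By convexity, $\ee(f)-\ee(f_\rho)\le\EE[g_\ell(f(X),Y)(f-f_\rho)(X)]$. If $\nu>1$, the function $x\mapsto\ee(f_\rho+x(f-f_\rho))$ is differentiable, by (i) and dominated convergence, and it is minimal at $0$. In that case $\EE[g_\ell(f_\rho(X),Y)(f-f_\rho)(X)]=0$, and we subtract this term. Using Assumption~\ref{as:2} if $\nu>1$ and part (i) if $\nu=1$, we obtain
\[
\ee(f)-\ee(f_\rho)\lesssim\EE\big[|(f-f_\rho)(X)|^\nu(1+|f(X)|+|f_\rho(X)|+|Y|)^{q-\nu}\big].
\]
H\"older's inequality with $\frac\nu w+\frac{q-\nu}p=1$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:levels}
For all $j\le L$ and $m\in\DD$, the following hold.
\begin{enumerate}
\item[(i)] $\PP(V_{j,m}>x)\le Je^{1-x/2}$ for all $x>0$.
\item[(ii)] $\|\tau_{j,m}\|_{(J)}\le m^{1/r+d}(1+\|\phi_j\|_{\LL^t})$.
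\end{enumerate}
\end{lemma}
\begin{proof}
Let $S_l$ be the $\ell^r$ norm associated with group $l$ in \eqref{eq:tau}. The $S_l$ are independent and identically distributed, and $\tau_{j,m}=\min_lS_l$.

(i) The function $H(\lambda)=m\,\EE\Lambda(Z_j(X)/\lambda)$ is nonincreasing on $(0,\infty)$, and $V_{j,m}=\max_lH(S_l)$. Fix $\lambda$ with $H(\lambda)>x$. If $S_l\le\lambda$, then $\sum_{i\le m}\Lambda(Z_j(X_{l,i})/\lambda)\le1$. Since $e^{-y}\le1-y/2$ on $[0,1]$, Markov's inequality gives
\[
\PP(S_l\le\lambda)\le e\,\big(\EE e^{-\Lambda(Z_j(X)/\lambda)}\big)^m\le e\Big(1-\frac{H(\lambda)}{2m}\Big)^m\le e^{1-x/2}.
\]
The set $\{\lambda>0:H(\lambda)>x\}$ is empty or an interval with left endpoint $0$. Taking the supremum over this set gives $\PP(H(S_l)>x)\le e^{1-x/2}$. A union bound over $l$ proves (i).

(ii) By independence, $\EE\tau_{j,m}^J\le\EE\prod_lS_l=(\EE S_1)^J$. Let $k=\min\{r,t\}$, so that $1/k=1/r+d$. Using $\|\cdot\|_{\ell^r}\le\|\cdot\|_{\ell^k}$ and Jensen's inequality, we get
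\[
\EE S_1\le m^{1/k}\|Z_j\|_{\LL^k}\le m^{1/r+d}(1+\|\phi_j\|_{\LL^t}).
\]
For $k=\infty$ the same bound is immediate.
\end{proof}

\end{document}
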